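\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\Up}{\Upsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Optimality for Sequential Estimation
of the Mean by the Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many estimation problems ask for a random interval of given shape that covers an
unknown mean with given probability. Chen (2013) proposed four fully sequential
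and four multistage stopping rules for this purpose, and determined their
asymptotic coverage and cost. We derive all eight of his theorems from one short
argument. Each rule is written as the comparison of a score with a threshold. The
limit of the score gives the constants, and a crude elementary tail bound permits
dominated convergence. No Berry--Esseen inequality is needed. We also state some
side conditions that the original proofs use tacitly, and show by examples that
they cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

Estimating an expectation to a prescribed accuracy is a routine task in
simulation, learning and the analysis of experiments. The number of observations
required depends on the unknown distribution, so it is natural to let the data
decide when to stop. For rules driven by the sample variance, the asymptotic
theory goes back to Anscombe \cite{Ans}, Chow and Robbins \cite{CR} and N\'adas
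\cite{Nad}. It has been extended to general simulation output \cite{GW,BGY}, and
is surveyed in \cite{WK}. Chen's inclusion principle \cite{Chen08,Chen12} gives a
wider family of rules: one stops when a confidence interval fits inside the
interval to be reported. In \cite{Chen} the principle is applied to four kinds of
confidence interval. The fully sequential rules are shown to have the nominal
coverage and the optimal expected sample size in the limit (Theorems 1--4 there),
and the multistage rules are analyzed in the same spirit (Theorems 5--8). Bounds
on expected stopping times under convexity assumptions were later obtained in
\cite{Chen15}.

The only proof of these eight theorems known to us is the original one. It treats
the rules one by one, in thirty-nine lemmas, using the uniform and nonuniform
Berry--Esseen inequalities and a detailed study of the minimizer in Chernoff's
bound. Here we prove them together from four short lemmas. The saving comes from
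separating two tasks. Sharp constants are needed only along sequences on which
$n\vep^2$ converges, where $n$ is the sample size and $\vep$ the precision, and
there a limit theorem without a rate is enough. Uniformity in $n$ and in the
confidence level is needed only to dominate a random variable or a series, and
there constants do not matter. Beyond elementary facts, we use only the strong law
of large numbers, the central limit theorem in Lyapunov's form, and Kolmogorov's
maximal inequality.

Several ingredients are borrowed. Locating a stopping time by examining its last
two steps is the method of Chow and Robbins \cite{CR}. Lemma~\ref{cover} is
Anscombe's theorem \cite{Ans}, with R\'enyi's proof \cite{Ren}. Lemma~\ref{tail}
is a weak inequality of Fuk--Nagaev type \cite{FN}, and similar estimates appear
in Erd\H{o}s \cite{Erd}. The integrability of the number of large deviations of a
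sample mean is due to Hsu and Robbins \cite{HR}; see also \cite{HF}. From
\cite{Chen} we keep the idea that late stopping forces such a deviation, and the
argument for the finite-sample error bound. We prove what we need from each of
these sources.

We keep the moment assumptions and all the conclusions of \cite{Chen}. Read
literally, however, the statements there fail in some boundary cases. The five
side conditions that exclude these cases are marked (S1)--(S5) below. Each is used
without being stated in the original proofs, and Appendix~\ref{examples} shows
that none can be omitted.

Section 2 sets up the problem. Sections 3 and 4 state the results for fully
sequential and multistage sampling, and Section 5 concludes. The proofs are in the
appendices. We write $\Phi$ for the standard normal distribution function and
$x^+=\max(x,0)$. A quotient with denominator zero is $+\infty$. Limits are taken
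as $\vep\downarrow0$ unless another variable is indicated.

\section{Problem Formulation}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with mean $\mu$ and variance $\nu\in(0,\infty)$.
The possible means form an interval $\Theta$, and $\mu$ is an interior point of it
(S1). Put
\[
Y_n=\frac1n\sum_{i=1}^nX_i,\qquad V_n=\frac1n\sum_{i=1}^n(X_i-Y_n)^2 .
\]
The interval reported for an estimate $z$ is $(\sL(z,\vep),\sU(z,\vep))$, where
\begin{enumerate}
\item[(i)] $\sL$ and $\sU$ are continuous;
\item[(ii)] $\sL(z,\vep)\le z\le\sU(z,\vep)$, with strict inequalities for
$z\in\Theta$;
\item[(iii)] $(z-\sL(z,\vep))/\vep$ and $(\sU(z,\vep)-z)/\vep$ both tend to
$\kappa=\kappa(\mu)>0$ as $(z,\vep)\to(\mu,0)$.
\end{enumerate}
Let $\mathcal L,\mathcal U$ be any functions satisfying (iii) with the same
$\kappa$, for example $\sL,\sU$ themselves. If sampling ends with $\bn$
observations, write
\[
\mathbf I=(\sL(Y_\bn,\vep),\sU(Y_\bn,\vep)),\qquad
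\mathbf J=[\sL(Y_\bn,\vep),\sU(Y_\bn,\vep)],\qquad
\cI=(\mathcal L(Y_\bn,\vep),\mathcal U(Y_\bn,\vep)).
\]
Fix $\delta\in(0,1)$. The benchmark for $\bn$ is the fixed sample size that gives
asymptotic coverage $1-\delta$, namely
\[
\cN=\frac{\nu\cZ^2}{\kappa^2\vep^2},\qquad \cZ=\Phi^{-1}(1-\delta/2).
\]

\section{Fully Sequential Estimation}

We first put the four rules of \cite{Chen} into a common form, and then state
their properties.

\subsection{Sequential Sampling Schemes in Terms of Scores}

Suppose that $(Y_n,V_n)=(z,v)$. Let $\theta$ be one of the two endpoints
$\sL(z,\vep)$, $\sU(z,\vep)$, and put $d=\theta-z$. Each rule assigns a
\emph{score} $t\in[0,\infty]$ to this endpoint and a \emph{threshold}
$\Up(\alpha)>0$ to each level $\alpha\in(0,1)$.

In rules (A)--(C) the distribution of $X$ is determined by its mean, and
$\Pr_\theta,\E_\theta$ refer to the distribution with mean $\theta$. Its third
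moment is finite, and its variance $\cV(\theta)$ is positive and continuous on
$\Theta$. For (B), this continuity is condition (S2). Outside $\Theta$ we set
$\cV=0$.

\begin{description}
\item[(A) Distribution functions.] Assume that $\E_\theta|X-\theta|^3$ is locally
bounded on $\Theta$, as it is under the continuity assumptions of \cite{Chen}. Let
$p=\Pr_\theta\{Y_n\le z\}$ for the upper endpoint and $p=\Pr_\theta\{Y_n\ge z\}$
for the lower one, with $p=0$ if $\theta\notin\Theta$. Put
\[
t=\bigl([\Phi^{-1}(1-p)]^+\bigr)^2,\qquad \Up(\alpha)=[\Phi^{-1}(1-\alpha/2)]^2 .
\]

\item[(B) Large deviations.] Assume that
$\psi(s,\theta)=\ln\E_\theta e^{s(X-\theta)}$ is finite for $s$ in an open
interval $\sS_\theta\ni0$, each end of which is infinite or continuous in
$\theta$, and that $\partial^3\psi/\partial s^3$ is jointly continuous. Put
\[
t=-2n\sM(z,\theta),\qquad
\sM(z,\theta)=\inf_{s\in\sS_\theta}[sd+\psi(s,\theta)],\qquad
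\Up(\alpha)=2\ln(2/\alpha),
\]
with $\sM=-\infty$ if $\theta\notin\Theta$. By Taylor's formula,
\begin{equation}\label{taylor}
\psi(s,\theta)=\tfrac12\cV(\theta)s^2+O(|s|^3)\quad
\text{as $s\to0$, locally uniformly in $\theta\in\Theta$.}
\end{equation}

\item[(C) Normal approximation.] For a fixed $\rho\in[0,1]$, put
$t=nd^2/\cV(z+\rho d)$ and $\Up(\alpha)=\ln(1/\alpha)$.

\item[(D) Distribution-free intervals.] Assume $\E X^6<\infty$. For a fixed
$\rho\ge0$, put $t=nd^2/(v+\rho/n)$ and $\Up(\alpha)=\ln(1/\alpha)$.
\end{description}

Let $T_n$ be the smaller of the scores of the two endpoints. The inequality
$t\ge\Up(\alpha)$ means $p\le\alpha/2$ in (A) and
$\sM(z,\theta)\le n^{-1}\ln(\alpha/2)$ in (B). In all four cases,
$T_n\ge\Up(\alpha)$ is exactly the stopping condition of \cite{Chen} at level
$\alpha$.

Choose levels $\delta_n\in(0,1)$ with $\Up(\delta_n)\to\cZ^2$ as $n\to\infty$. The
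fully sequential sample size is
\[
\bn=\inf\{n\ge m_\vep:\ T_n\ge\Up(\delta_n)\}.
\]
For (A)--(C), the positive integers $m_\vep$ satisfy $m_\vep\to\infty$ and
$\vep^2m_\vep\to0$. For (D) we take $m_\vep=1$ and $\rho>0$, and assume that
$\min\{z-\sL(z,\vep),\,\sU(z,\vep)-z\}\to0$ for each possible value $z$ of a
sample mean (S3).

\subsection{Characteristics of Sampling Schemes}

Statements about a fixed $\vep$ need one definition. Say that the model is
\emph{$H$-bounded at $x$} if $x\notin\Theta$ or if, according to the rule,
\[
\text{(A) }\ \E_x|X-x|^3\le H;\qquad
\text{(B) }\ s\in\sS_x\text{ and }\psi(s,x)\le Hs^2\text{ for }|s|\le1/H;\qquad
\text{(C) }\ \cV(x)\le H .
\]
By the assumptions and \eqref{taylor}, every real number other than an endpoint of
$\Theta$ has a neighborhood on which one $H$ works. Rules (A) and (B) consult the
model at the two points $\theta$, and rule (C) at the two points $z+\rho d$. Call
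$\vep$ \emph{regular} (S4) if both points consulted when $z=\mu$ have such a
neighborhood. For (D), every $\vep$ is regular.

Thus $\vep$ can be irregular only if a consulted point falls exactly on an
endpoint of $\Theta$ at which the model is unbounded. All small $\vep$ are
regular. For the Bernoulli, Poisson and exponential families, with their natural
domains $\sS_\theta$, all $\vep$ are regular.

\begin{theorem}[{cf.\ \cite[Theorems 1--4]{Chen}}]\label{seq}
Each of the four fully sequential schemes has the following properties.
\begin{description}
\item[Property (I):] $\Pr\{\bn<\infty\}=1$ and $\E\bn<\infty$ for every regular
$\vep$.
\item[Property (II):] $\bn/\cN\to1$ almost surely.
\item[Property (III):] $\Pr\{\mu\in\cI\}\to1-\delta$.
\item[Property (IV):] $\E\bn/\cN\to1$.
\end{description}
For rules {\rm(A)} and {\rm(B)}, if $\Pr_\theta\{Y_n\le z\}$ is non-increasing in
$\theta\in\Theta$ for all $n$ and $z$, then for every $\vep>0$
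\begin{equation}\label{err}
\Pr\{\bn<\infty,\ \mathbf J\cap\Theta\ne\emptyset,\ \mu\notin\mathbf I\}
\le\sum_{n\ge m_\vep}\min(\delta_n,\Pr\{\bn=n\}).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{seqproof}. The left side of \eqref{err} equals
$\Pr\{\mu\notin\mathbf I\}$, as in \cite{Chen}, when sampling almost surely ends
with $\mathbf J$ meeting $\Theta$ (S5). The interval $\mathbf J$ always meets
$\Theta$ if $X$ takes values in the closure of $\Theta$ and the inequalities in
(ii) are strict on that closure.

\section{Multistage Stopping Rules}

We now inspect the same scores at geometrically growing sample sizes, with levels
that may tend to zero.

\subsection{Multistage Sampling Schemes in Terms of Scores}

Let $(C_\ell)_{\ell\in\mathbb Z}$ be positive and increasing, let
$(\delta_\ell)_{\ell\in\mathbb Z}$ be non-increasing in $(0,1)$, and put
$\Up_\ell=\Up(\delta_\ell)$ and $c_\ell=C_\ell\Up_\ell$. Assume that
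\[
1<\inf_{\ell\ge1}\frac{C_{\ell+1}}{C_\ell}\le
\sup_{\ell\ge1}\frac{C_{\ell+1}}{C_\ell}<\infty,\qquad
\sup_{\ell\ge1}\frac{\Up_{\ell+1}}{\Up_\ell}<\infty,
\]
and, for rule (A), that $\delta_\ell c_\ell^2\to\infty$ as $\ell\to\infty$. The
first stage has an integer index $\tau=\tau_\vep\to1$. The sample sizes
$n_\tau<n_{\tau+1}<\cdots$ depend on $\vep$ and satisfy
\begin{equation}\label{sizes}
\vep^2n_\ell/c_\ell\to1\quad\text{uniformly in }\ell\ge1 .
\end{equation}
In this section, regularity of $\vep$ (S4) also requires that $n_\ell/c_\ell$ stay
bounded away from $0$ and $\infty$ as $\ell\to\infty$. This holds for small $\vep$
by \eqref{sizes}, and for all $\vep$ if $n_\ell$ is $c_\ell/\vep^2$ rounded.

Let $D_\ell$ be the indicator of $\{T_{n_\ell}\ge\Up_\ell\}$ for $\ell\ge\tau$,
and let $D_\ell=0$ for $\ell<\tau$. Sampling ends at stage
$\bl=\inf\{\ell:D_\ell=1\}$, with $\bn=n_{\bl}$ observations.

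\subsection{General Characteristics of Sampling Schemes}

Define
\[
\Lambda_\ell=\frac{\kappa^2C_\ell}{\nu},\qquad
\xi_\ell=\sqrt{\Lambda_\ell\Up_\ell},\qquad
\imath=\min\{\ell\ge1:\Lambda_\ell\ge1\},\qquad
\jmath=\min\{\ell\ge1:\Lambda_\ell>1\}.
\]
Then $\imath\in\{\jmath-1,\jmath\}$. The equality $\imath=\jmath$ holds exactly
when $\jmath=1$ or $\Lambda_{\jmath-1}<1$, which is the proviso used in
\cite{Chen}. Write
$\cI_\ell=(\mathcal L(Y_{n_\ell},\vep),\mathcal U(Y_{n_\ell},\vep))$ and
$A_\ell=\{D_{\ell-1}=0,\,D_\ell=1\}$, and put
\begin{align*}
\overline P&=\sum_{\ell\ge\tau}\Pr\{\mu\notin\cI_\ell,\,A_\ell\},&
Q&=\sum_{\ell\ge\tau}\min\bigl[\Pr\{\mu\notin\cI_\ell\},\,\Pr\{D_{\ell-1}=0\},\,
\Pr\{D_\ell=1\}\bigr],\\
\underline P&=1-\sum_{\ell\ge\tau}\Pr\{\mu\in\cI_\ell,\,A_\ell\},&
\overline n&=n_\tau+\sum_{\ell\ge\tau}(n_{\ell+1}-n_\ell)\Pr\{D_\ell=0\}.
\end{align*}

\begin{theorem}[{cf.\ \cite[Theorems 5--8]{Chen}}]\label{multi}
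Each of the four multistage schemes has the following properties. The assertions
about a fixed $\vep$ hold for every regular $\vep$.
\begin{description}
\item[Property (I):] $\Pr\{\bn<\infty\}=1$ and $\E\bn<\infty$.
\item[Property (II):] Almost surely,
$\jmath-1\le\liminf\bl\le\limsup\bl\le\jmath$. If $\imath=\jmath$, then
$\bl\to\jmath$ almost surely.
\item[Property (III):]
$\liminf\Pr\{\mu\in\cI\}\ge2[\Phi(\xi_{\jmath-1})+\Phi(\xi_\jmath)]-3$. If
$\imath=\jmath$, then $\Pr\{\mu\in\cI\}\to2\Phi(\xi_\jmath)-1$.
\item[Property (IV):]
$(\xi_{\jmath-1}/\cZ)^2\le\liminf\E\bn/\cN\le\limsup\E\bn/\cN\le(\xi_\jmath/\cZ)^2$.
If $\imath=\jmath$, then $\E\bn/\cN\to(\xi_\jmath/\cZ)^2$.
\item[Property (V):] For each $\ell\in\mathbb Z$,
$0\le\Pr\{D_\ell=0\}-\Pr\{\bl>\ell\}\to0$.
\item[Property (VI):] $\underline P\le\Pr\{\mu\notin\cI\}\le\overline P\le Q$ and
$\overline P-\underline P\to0$. If $\imath=\jmath$, then
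$Q-\Pr\{\mu\notin\cI\}\to0$.
\item[Property (VII):] $\E\bn\le\overline n$ and $\overline n/\E\bn\to1$.
\end{description}
For rules {\rm(A)} and {\rm(B)}, under the monotonicity assumption of
Theorem~\ref{seq}, inequality \eqref{err} holds for every $\vep>0$ with right side
$\sum_{\ell\ge\tau}\min(\delta_\ell,\Pr\{\bl=\ell\})$.
\end{theorem}

The proof is given in Appendix~\ref{multiproof}.

\section{Concluding Remarks}

The numbered properties in both theorems rest on two facts about the score. It is
close to $n\kappa^2\vep^2/\nu$ while this quantity stays bounded
(Lemma~\ref{limit}). It exceeds the threshold, outside an event of probability
$O(n^{-2})$, once this quantity is large enough (Lemma~\ref{crude}). The same two
facts are what one would have to check for another confidence sequence.

\appendix

\section{Concentration and Coverage}

\begin{lemma}\label{tail}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ with mean $0$, variance $\sigma^2$ and
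$\E|\zeta_1|^3=W<\infty$. For $\gamma>0$,
\[
\Pr\Bigl\{\Bigl|\frac1n\sum_{i=1}^n\zeta_i\Bigr|\ge\gamma\Bigr\}
\le\frac1{n^2}\Bigl(\frac{8W}{\gamma^3}+\frac{16\sigma^4}{\gamma^4}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $b=n\gamma$ and $G=\sum\zeta_i^2$. The probability that some $|\zeta_i|$
exceeds $b/2$ is at most $8nW/b^3$. Suppose that none does and that
$|\sum\zeta_i|\ge b$. According as $G\le b^2/2$ or $G>b^2/2$, we have
\[
\sum_{i\ne j}\zeta_i\zeta_j\ge b^2-G\ge\frac{b^2}2
\qquad\text{or}\qquad
\sum_{i\ne j}\zeta_i^2\zeta_j^2\ge G\Bigl(G-\frac{b^2}4\Bigr)\ge\frac{b^4}8 .
\]
The first sum has second moment $2n(n-1)\sigma^4$, and the second has mean
$n(n-1)\sigma^4$. By Markov's inequality, each alternative has probability at most
$8n^2\sigma^4/b^4$.
\end{proof}

\begin{lemma}\label{cover}
Let $\bk=\bk_\vep$ be a random positive integer with
$\bk\kappa^2\vep^2/\nu\to\xi^2$ in probability, where $\xi>0$ is a constant. Then
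$\Pr\{\mathcal L(Y_\bk,\vep)<\mu<\mathcal U(Y_\bk,\vep)\}\to2\Phi(\xi)-1$.
\end{lemma}

\begin{proof}
Let $S_n=n(Y_n-\mu)$ and $k=\lceil\nu\xi^2/(\kappa\vep)^2\rceil$. Kolmogorov's
inequality, applied on both sides of $k$, gives
\[
\Pr\{|S_\bk-S_k|>u\sqrt k\}\le\Pr\{|\bk-k|>\eta k\}+2\eta\nu/u^2
\qquad(u>0,\ 0<\eta<1).
\]
Hence $(S_\bk-S_k)/\sqrt k\to0$ in probability. By the central limit theorem,
$(Y_\bk-\mu)/(\kappa\vep)$ converges in law to $N(0,\xi^{-2})$. In particular
$Y_\bk\to\mu$ in probability, so by (iii) the distances from $Y_\bk$ to the two
endpoints, divided by $\kappa\vep$, tend to $1$ in probability. The claim follows.
\end{proof}

\section{Analysis of the Scores}

The first lemma is deterministic and supplies the constants. The second supplies
the domination.

\begin{lemma}\label{limit}
Along any sequence on which $\vep\to0$, $n\to\infty$, $(z,v)\to(\mu,\nu)$ and
$n\kappa^2\vep^2/\nu\to x\in[0,\infty)$, the scores of both endpoints tend to $x$.
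\end{lemma}

\begin{proof}
By (iii) we have $\theta\to\mu$ and $nd^2/\nu\to x$, and eventually $d\ne0$ and
$\theta\in\Theta$. This settles (C) and (D).

In (A), the third moments are bounded and $\cV(\theta)\to\nu$. By Lyapunov's
theorem for triangular arrays, the law of $\sqrt{n/\nu}\,(Y_n-\theta)$ under
$\Pr_\theta$ tends to $N(0,1)$. Hence $p\to1-\Phi(\sqrt x)$ and $t\to x$.

In (B), substitute $s=ud$. Then $\sM(z,\theta)/d^2$ is the infimum of the convex
function $h(u)=u+\psi(ud,\theta)/d^2$. By \eqref{taylor}, $h(u)\to u+\nu u^2/2$
uniformly on $[-2/\nu,0]$. The limit vanishes at both ends of this interval and
has its minimum $-1/(2\nu)$ at the midpoint. So eventually $h$ is smaller at the
midpoint than at the ends, and by convexity its infimum is attained in the
interval. Hence $\sM(z,\theta)/d^2\to-1/(2\nu)$ and $t\to x$.
\end{proof}

Put $w(\alpha)=\alpha^{-1/2}$ for rule (A), and $w(\alpha)=\Up(\alpha)$ for the
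other rules. From now on, $\mathcal E$ denotes either an interval $(0,\vep_0)$
with $\vep_0\le1$ sufficiently small, or a set consisting of one regular $\vep$.

\begin{lemma}\label{crude}
There are a constant $K$ and events $B_n$ with $\Pr(B_n)\le K/n^2$ such that, for
all $\vep\in\mathcal E$, $n\ge1$ and $\alpha\in(0,1)$,
\[
n\vep^2\ge Kw(\alpha)\quad\Longrightarrow\quad\{T_n<\Up(\alpha)\}\subseteq B_n .
\]
\end{lemma}

\begin{proof}
There are $\gamma,\beta,H>0$ such that, whenever $\vep\in\mathcal E$ and
$|z-\mu|<\gamma$, both endpoints have $|d|\ge\beta\vep$ and the model is
$H$-bounded at the consulted points. For $\mathcal E=(0,\vep_0)$ this follows from
(iii), since the consulted points tend to $\mu$. For a single $\vep$ it follows
from (i), (ii) and regularity.

Let $B_n=\{|Y_n-\mu|\ge\gamma\}$. For rule (D), enlarge $B_n$ by the event
$\{n^{-1}\sum_{i\le n}(X_i-\mu)^2\ge\nu+1\}$, outside which $V_n\le\nu+1$.
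Lemma~\ref{tail}, applied to $X_i-\mu$ and for (D) also to $(X_i-\mu)^2-\nu$,
gives $\Pr(B_n)=O(n^{-2})$.

Consider either endpoint outside $B_n$. In (A) and (B) we may assume
$\theta\in\Theta$, since otherwise $t=\infty$.
\begin{itemize}
\item[(A)] Apply Lemma~\ref{tail} under $\Pr_\theta$, with deviation $\beta\vep$.
Since $\sigma^3\le W\le H$ and $\mathcal E$ is bounded, $p\le K_1/(n\vep^2)^2$ for
a constant $K_1$. So $p\le\alpha/2$ once $n\vep^2\ge\sqrt{2K_1/\alpha}$.
\item[(B)] Fix $\lambda\in(0,\beta/(2H)]$ with $\lambda\vep\le1/H$ on
$\mathcal E$. The choice $s=-\lambda\vep\operatorname{sign}(d)$ gives
$\sM(z,\theta)\le-\lambda\beta\vep^2+H\lambda^2\vep^2\le-\lambda\beta\vep^2/2$. So
$t\ge\lambda\beta n\vep^2$.
\item[(C)] Here $t\ge\beta^2n\vep^2/H$.
\item[(D)] Here $t\ge\beta^2n\vep^2/(\nu+1+\rho)$.
\end{itemize}
In each case, for $K$ large enough, $n\vep^2\ge Kw(\alpha)$ implies
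$t\ge\Up(\alpha)$.
\end{proof}

\section{Proof of Theorem \ref{seq}}\label{seqproof}

\subsection{Proof of Property (I)}

Let $R$ be the number of the events $B_n$ that occur, so that
$\E R=\sum_n\Pr(B_n)<\infty$. Since $\Up(\delta_n)\to\cZ^2$, the constant
$K'=K\sup_nw(\delta_n)$ is finite. By Lemma~\ref{crude}, $B_n$ occurs for every
$n$ with $\max(m_\vep,K'/\vep^2)\le n<\bn$. Therefore
\begin{equation}\label{dom}
\bn\le m_\vep+K'/\vep^2+R\qquad(\vep\in\mathcal E).
\end{equation}
Taking $\mathcal E=\{\vep\}$ proves (I).

\subsection{Proof of Properties (II)--(IV)}

Take $\mathcal E=(0,\vep_0)$. Fix a sample path on which $R<\infty$ and
$(Y_n,V_n)\to(\mu,\nu)$ as $n\to\infty$; almost every path qualifies. On this path
$\bn\to\infty$. For (A)--(C) the reason is that $m_\vep\to\infty$. For (D),
condition (S3) and $\rho>0$ give $T_n\to0<\Up(\delta_n)$ for each fixed $n$.

By \eqref{dom}, $\bn/\cN$ stays bounded as $\vep\downarrow0$. Suppose that it
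tends to $y$ along some sequence. By Lemma~\ref{limit}, both $T_\bn$ and
$T_{\bn-1}$ tend to $y\cZ^2$. The inequality $T_\bn\ge\Up(\delta_\bn)$ gives
$y\ge1$. Since $\vep^2m_\vep\to0$, it follows that eventually $\bn>m_\vep$. Then
$T_{\bn-1}<\Up(\delta_{\bn-1})$, which gives $y\le1$. This proves (II).

Property (III) follows from (II) and Lemma~\ref{cover} with $\xi=\cZ$. Property
(IV) follows from (II) by dominated convergence, since \eqref{dom} bounds
$\bn/\cN$ by a constant multiple of $1+R$ for small $\vep$.

\subsection{Proof of Inequality (\ref{err})}\label{errproof}

Write $F(z,\theta)=\Pr_\theta\{Y_n\le z\}$. Suppose that $\bn=n$, that $\mathbf J$
meets $\Theta$, and that $\theta=\sU(Y_n,\vep)\le\mu$. Then $\theta$ lies between
a point of $\Theta$ and $\mu$, so $\theta\in\Theta$. Under rule (A), stopping
implies $F(Y_n,\theta)\le\delta_n/2$. The same is true under (B), because
\[
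F(z,\theta)\le\exp\bigl(n[s(\theta-z)+\psi(s,\theta)]\bigr)
\qquad(z\le\theta,\ s\in\sS_\theta).
\]
This is Markov's inequality for $s\le0$, and is trivial for $s>0$ since
$\psi\ge0$. Monotonicity now gives $F(Y_n,\mu)\le\delta_n/2$. This event has
probability at most $\delta_n/2$, since $F(\cdot,\mu)$ is the distribution
function of $Y_n$.

The case $\sL(Y_n,\vep)\ge\mu$ is symmetric, as
$\Pr_\theta\{Y_n\ge z\}=1-F(z-,\theta)$ is non-decreasing in $\theta$. So the part
of the event in \eqref{err} on which $\bn=n$ has probability at most
$\min(\delta_n,\Pr\{\bn=n\})$. Sum over $n$. \qed

\section{Proof of Theorem \ref{multi}}\label{multiproof}

The error bound follows from Appendix~\ref{errproof}, with $n_\ell,\delta_\ell$ in
place of $n,\delta_n$.

\subsection{Proof of Property (I)}

The ratio $c_\ell/w(\delta_\ell)$ equals $(\delta_\ell c_\ell^2)^{1/2}$ for rule
(A) and $C_\ell$ for the other rules, so it tends to infinity with $\ell$. Also
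$\vep^2n_\ell/c_\ell$ is bounded away from $0$ and $\infty$, uniformly on
$\mathcal E$, and $c_{\ell+1}/c_\ell$ is bounded. Lemma~\ref{crude} therefore
gives constants $\ell_0$ and $K'$ with
\begin{equation}\label{dom2}
n_{\ell+1}\Pr\{D_\ell=0\}\le K\frac{n_{\ell+1}}{n_\ell^2}\le\frac{K'}{c_\ell}
\qquad(\ell\ge\ell_0,\ \vep\in\mathcal E).
\end{equation}
The right side is summable, because $c_\ell$ grows geometrically. Since
$\{\bl>\ell\}\subseteq\{D_\ell=0\}$,
\begin{equation}\label{mean}
\E\bn=n_\tau+\sum_{\ell\ge\tau}(n_{\ell+1}-n_\ell)\Pr\{\bl>\ell\}
\le\overline n<\infty .
\end{equation}
This proves (I) and the inequalities in (V) and (VII). The inequalities in (VI)
follow from $\{\bl=\ell\}\subseteq A_\ell$ and $\Pr\{\bl<\infty\}=1$.

\subsection{Proof of Property (II)}

From now on $\mathcal E=(0,\vep_0)$ and $\tau=1$. For fixed $\ell\ge1$,
condition \eqref{sizes} gives $n_\ell\kappa^2\vep^2/\nu\to\xi_\ell^2$. By the
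strong law and Lemma~\ref{limit}, $T_{n_\ell}\to\xi_\ell^2=\Lambda_\ell\Up_\ell$
almost surely. Hence, almost surely,
\begin{equation}\label{dec}
D_\ell\to0\quad(\ell<\imath),\qquad D_\ell\to1\quad(\ell\ge\jmath).
\end{equation}
So $\imath\le\bl\le\jmath$ eventually, which proves (II).

\subsection{Proof of Properties (III)--(VII)}

The tails of all the series below are dominated by \eqref{dom2}, so limits may be
taken term by term, using \eqref{dec}.

\emph{Property (III).} By Lemma~\ref{cover},
$\Pr\{\mu\notin\cI_\ell\}\to2-2\Phi(\xi_\ell)$ for each $\ell\ge1$. With
probability tending to one, $\cI$ is $\cI_\imath$ or $\cI_\jmath$. If
$\imath=\jmath$, this gives the stated limit, which exceeds the stated lower
bound. If $\imath=\jmath-1$, the lower bound is the union bound.

\emph{Property (IV).} Multiply the identity in \eqref{mean} by $\vep^2$. The
probability $\Pr\{\bl>\ell\}$ tends to $1$ for $\ell<\imath$ and to $0$ for
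$\ell\ge\jmath$. So every limit point of $\vep^2\E\bn$ lies in
$[c_\imath,c_\jmath]$. It remains to note that
$c_\ell/(\vep^2\cN)=(\xi_\ell/\cZ)^2$ and $c_{\jmath-1}\le c_\imath$.

\emph{Property (V).} The difference in question is
$q_\ell=\Pr\{D_\ell=0,\ \bl<\ell\}$. For $\ell\le\imath$ it is at most
$\Pr\{\bl<\imath\}\to0$. For $\ell\ge\jmath$ it is at most
$\Pr\{D_\ell=0\}\to0$. These two cases cover all $\ell$.

\emph{Property (VI).} On $A_\ell\setminus\{\bl=\ell\}$ we have $D_{\ell-1}=0$ and
$\bl<\ell-1$. Hence
\[
\overline P-\underline P=\sum_{\ell\ge1}\bigl[\Pr(A_\ell)-\Pr\{\bl=\ell\}\bigr]
\le\sum_{\ell\ge1}q_{\ell-1}\to0 .
\]
If $\imath=\jmath$, the terms of $Q$ with $\ell\ne\jmath$ tend to $0$. The term
with $\ell=\jmath$ tends to $2-2\Phi(\xi_\jmath)$, which is the limit of
$\Pr\{\mu\notin\cI\}$ by (III).

\emph{Property (VII).} We have
$\vep^2(\overline n-\E\bn)=\sum_{\ell\ge1}\vep^2(n_{\ell+1}-n_\ell)q_\ell\to0$,
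while $\vep^2\E\bn\ge\vep^2n_1\to c_1>0$. \qed

\section{Counterexamples without the Side Conditions}\label{examples}

These examples satisfy the hypotheses printed in \cite{Chen}. They play no part in
the proofs above. Unless stated otherwise, the endpoints are $z\pm\vep$.

\begin{description}
\item[(S1)] Take the family $N(\theta,1)$ with $\Theta=[0,\infty)$ and $\mu=0$.
Rules (A) and (B) stop at $m_\vep$ if $Y_{m_\vep}<-\vep$. The probability of this
tends to $1/2$, so (II) fails.

\item[(S2)] Take $N(\theta,\cV(\theta))$ with $\Theta=\mathbb R$, $\mu=0$,
$\cV(0)=1$, and $\cV=2$ elsewhere. Then $\partial^3\psi/\partial s^3=0$, but rule
(B) has $T_n=n\vep^2/2$, so $\bn/\cN\to2$.

\item[(S3)] Take the Bernoulli family with $\Theta=(0,1)$ and endpoints
$z\pm[\vep+H(1-|z|/\vep)^+]$, where $H>0$ and $H^2\ge\rho\Up(\delta_1)$. If
$X_1=0$, rule (D) stops at $n=1$ for every $\vep$, so (II) fails.

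\item[(S4)] Take $N(\theta,(1-|\theta|)^{-4})$ with $\Theta=(-1,1)$, $\mu=0$ and
$\vep=1$. For (A), (B), and (C) with $\rho=1$, we have $T_n=nY_n^4$ when
$0<|Y_n|<1$. Since $Y_n$ has law $N(0,1/n)$, the probabilities
$\Pr\{T_n\ge\Up(\delta_n)\}$ are summable. So $\Pr\{\bn=\infty\}>0$ if $m_1$ is
large.

The requirement on multistage sample sizes is needed because \eqref{sizes} says
nothing about $\vep=1$. There we may take $\tau=1$ and $n_\ell=\ell$. With the
family $N(\theta,1)$, $\Theta=\mathbb R$ and $\Up_\ell=2^\ell$, rule (C) has
$T_{n_\ell}=\ell$ and never stops.

\item[(S5)] Take the Bernoulli family with $\Theta=(0,1)$ and endpoints
$z\pm\vep|z|$, and fix $\vep$. If the first $m_\vep$ observations are $0$, both
endpoints equal $0\notin\Theta$, so rules (A) and (B) stop with $\mathbf I$ empty.
As $\mu\downarrow0$, therefore, $\Pr\{\mu\notin\mathbf I\}\to1$, while the right
side of \eqref{err} tends to $\delta_{m_\vep}<1$.
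\end{description}

\begin{thebibliography}{99}

\bibitem{Ans} F. J. Anscombe, Large-sample theory of sequential estimation,
\emph{Proc. Cambridge Philos. Soc.} 48 (1952), 600--607.

\bibitem{BGY} J. Blanchet, P. Glynn and W. Yang, Extending subsampling to
sequential stopping, arXiv:2609.00717, 2026.

\bibitem{Chen08} X. Chen, A new framework of multistage estimation,
arXiv:0809.1241, 2008.

\bibitem{Chen12} X. Chen, Sequential estimation methods from inclusion principle,
arXiv:1208.1056, 2012.

\bibitem{Chen} X. Chen, Asymptotically optimal sequential estimation of the mean
based on inclusion principle, arXiv:1306.2290, 2013.

\bibitem{Chen15} X. Chen, A geometric approach for bounding average stopping time,
arXiv:1507.03245, 2015.

\bibitem{CR} Y. S. Chow and H. Robbins, On the asymptotic theory of fixed-width
sequential confidence intervals for the mean, \emph{Ann. Math. Statist.} 36
(1965), 457--462.

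\bibitem{Erd} P. Erd\H{o}s, On a theorem of Hsu and Robbins, \emph{Ann. Math.
Statist.} 20 (1949), 286--291.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, Probability inequalities for sums of
independent random variables, \emph{Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{GW} P. W. Glynn and W. Whitt, The asymptotic validity of sequential
stopping rules for stochastic simulations, \emph{Ann. Appl. Probab.} 2 (1992),
180--198.

\bibitem{HF} N. L. Hjort and G. Fenstad, On the last time and the number of times
an estimator is more than $\vep$ from its target value, \emph{Ann. Statist.} 20
(1992), 469--489.

\bibitem{HR} P. L. Hsu and H. Robbins, Complete convergence and the law of large
numbers, \emph{Proc. Nat. Acad. Sci. USA} 33 (1947), 25--31.

\bibitem{Nad} A. N\'adas, An extension of a theorem of Chow and Robbins on
sequential confidence intervals for the mean, \emph{Ann. Math. Statist.} 40
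(1969), 667--671.

\bibitem{Ren} A. R\'enyi, On the asymptotic distribution of the sum of a random
number of independent random variables, \emph{Acta Math. Acad. Sci. Hungar.} 8
(1957), 193--199.

\bibitem{WK} J. Wu and R. Kawai, Stopping rules for Monte Carlo methods: a review,
arXiv:2510.22688, 2025.

\end{thebibliography}

\end{document}
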